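\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage{hyperref}
\setcitestyle{authoryear,open={(},close={)}}

\newcommand{\vst}{\vspace{3mm}}
\newcommand{\und}{\underline}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Who Pays for Tax Relief?\\ A Welfare Theorem for Strategic School Districts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
School districts that compete for wealthy residents can all gain from caps on expenditure. This paper asks whether that gain reflects waste which could be redirected to poor schools. I study finitely many strategic districts with fixed stocks of heterogeneous homes. Buyers agree on the ranking of locations and differ only in wealth, which is distributed on a bounded interval. Each district cares about its own expenditure and its homeowners' net proceeds. I compare any pure-strategy equilibrium with all reforms that harm no district and no buyer, allowing arbitrary transfers and reassignments of homes. First, no such reform draws net revenue from a district whose expenditure does not rise. What a capped district gains is paid for in full by the families who move into it. Second, suppose that no district has more than a share $\eps$ of the homes, and that the wealth density has a single peak, below the top $\eps$ of the distribution. Then the total surplus from any such reform is at most the combined wealth of the richest $\eps$ of buyers. This bound does not depend on the utility function, the school technology or the distribution of home qualities. With many districts of equal size it is asymptotically the exact worst case over the economies considered.
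\end{abstract}

Local finance of public schools gives rise to two complaints: property taxes are too high in some places, and schools are too poor in others. It would be fortunate if the first problem could pay for a solution to the second. \citet{vs2020} gives a reason to think that it can. In that model homes vary in quality, buyers vary in wealth, and each district knows that better schools bring richer buyers and higher sale prices. Part of this gain comes at the expense of other districts. Districts can therefore benefit from joint caps on expenditure, and a fee on high spending (a ``tax-on-tax'') can pass some of the benefit to poor districts. The paper reads this as a failure of the hypothesis of \citet{tiebout1956}: competition between strategic governments makes expenditure inefficiently high.

The Pareto criterion behind this conclusion counts district governments, which speak for current homeowners. It does not count the buyers. It therefore leaves open whether competition wastes resources, in which direction it errs, and how much is at stake. The usual welfare theorems for local public goods do not settle these questions, because they treat each jurisdiction as too small to affect the utility available elsewhere.

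I answer the three questions in a generalization of the homeowner model of \citet{vs2020}. The housing stock is fixed. Buyers have common preferences over consumption and a single index of location quality, and quality is a normal good. Wealth is distributed on a bounded interval. A district cares about its expenditure and the net proceeds of its homeowners, but not directly about who buys. The main results concern pure-strategy equilibria, and assume no convexity or smoothness of school technologies or district objectives. A \textit{reform} may change all expenditure levels, reassign buyers to homes, and make any transfers. It has \textit{no losers} if it harms no district and no buyer.

The first result gives the direction of the inefficiency. \textit{A reform with no losers draws no net revenue from any district whose expenditure does not rise} (Proposition \ref{prop:cut}). In this sense strategic districts never overspend. Caps may well benefit every district, but the gains of a capped district, together with any fee it pays, are covered at least dollar for dollar by the losses of its new residents. If best responses are unique, then without transfers no other profile of expenditures is a Pareto improvement, whatever the number of districts.

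The second result gives the size of the inefficiency. Let $\eps$ be the largest district's share of the housing stock. Suppose the wealth density is single-peaked, with its peak below the top $\eps$ of the distribution. Then \textit{the total surplus from a reform with no losers is at most the combined wealth of the richest $\eps$ of buyers} (Proposition \ref{prop:bound}). This is a Tiebout theorem for a finite number of strategic governments, with an error term that can be read off the wealth distribution. It covers coordination failures, in which the wrong districts provide the good schools, as well as marginal distortions. The bound is asymptotically sharp. For every single-peaked distribution, the worst case over economies with $N$ equal districts is asymptotic to the highest wealth level divided by $N$ (Proposition \ref{prop:sharp}). Without a single peak a weaker bound holds, and a thin middle class can make the loss much larger.

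The reasoning behind the first result is short. Suppose districts $A$ and $B$ are both capped. If buyers are no worse off, none of them pays more for a location of given quality than that quality cost before. Now suppose that $A$ had cut its spending alone. Good locations would have become scarcer, and the price of every given quality would have risen or stayed the same. So $A$ could have done at least as well by itself as it does under the cap, and it chose not to.

For the second result we need to know how far prices can fall when a district spends more. Better schools move its homes up the ranking of locations, which lowers the wealth rank of the buyer found at each quality level. That rank cannot fall by more than the size of the district. I show that prices then fall by no more than the largest resulting drop in buyers' wealth, however large the change in quality. With a single-peaked density these drops are largest in the two tails. Those in the lower tail can be charged to a district's original residents, and those in the upper tail to its residents after the reform. Summed over districts, the charges telescope.

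Two further results complete the analysis. In the smooth version of the model, tax relief and better schools in one district \textit{can} be financed with no losers, by raising expenditure in another district and charging its buyers (Proposition \ref{prop:raise}). And with finite spending menus, risk-neutral districts, a fixed outside option and a wealth density bounded away from zero, approximate efficiency extends to mixed equilibria, which always exist in that case (Proposition \ref{prop:mixed}).

\vst
\noindent\textit{Efficiency of Tiebout competition}

\citet{sonstelie1978} and \citet{brueckner1983} show that maximizing property values leads to efficient provision when communities take household utility as given. Later positive results include \citet{conley2013}, for durable public goods, and \citet{jehiel2018}, for jurisdictions that choose mechanisms. \citet{wooders1999} surveys near-optimality in large cooperative economies. \citet{bewley1981}, \citet{stiglitz1982} and \citet{calabrese2012} describe ways in which efficiency fails. The closest paper in this literature is \citet{scotchmer1986}, which studies Nash equilibrium among finitely many jurisdictions that maximize land values and traces inefficiency to a pecuniary externality. The marginal wedge in my Proposition \ref{prop:raise} is of that kind. To my knowledge, neither the global restriction in Proposition \ref{prop:cut} nor a sharp bound like that in Proposition \ref{prop:bound} has appeared before.

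\vst
\noindent\textit{Tax limits}

\citet{courant1981} find that limits reduce welfare when governments price as monopolists, and may raise it when they oversupply. In \citet{fernandez1996}, where spending is chosen after households locate, capping the wealthy district is harmful. I keep the strategic timing that leads \citet{vs2020} to the opposite recommendation. My results are consistent with the finding that districts gain from caps, and they identify the source of the gain.

\vst
\noindent\textit{Investment before matching}

The housing market is an assignment model with income effects, as in \citet{maattanen2014}. Districts resemble the multiproduct Cournot firms of \citet{johnson2006}, and caps resemble a cartel. That small sellers of differentiated goods behave almost efficiently goes back to \citet{hart1979}. \citet{cole2001} and \citet{felli2002} study investment before assortative matching, with transferable utility and one match per investor. The idea that hold-up losses between neighboring ranks may add up to little is in \citet{felli2002}, for markets competitive enough to rule out coordination failures. Their published version stresses that the loss can be large \citep{felli2016}. I also borrow the use of existing prices to bound willingness to pay from the hedonic literature \citep{kanemoto1988}, and the measure of inefficiency, Allais's distributable surplus, from \citet{luenberger1992}.

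\vst
Section \ref{sec:model} sets out the model. Section \ref{sec:market} solves the housing market and bounds a district's effect on prices. Section \ref{sec:game} contains the welfare results, and Section \ref{sec:conclusion} concludes. Proofs not given in the text are in the appendix.

\section{The model}\label{sec:model}

There are $N$ districts. District $j$ has a mass $n_j>0$ of homes, with $\sum_j n_j=1$. Write
\[
\eps=\max_j n_j, \qquad H=\sum_j n_j^2
\]
for the largest share and the Herfindahl index. Home qualities $q\in[0,1]$ in district $j$ are distributed according to a measure $Q^j$ of mass $n_j$, whose support has lowest point $\und q^j$. The district chooses expenditure $e^j$ from an arbitrary nonempty set $E^j\subseteq\mathbb R_+$. A home of quality $q$ then has \textit{location quality} $\lambda^j(q,e^j)$, where $\lambda^j$ is continuous in $q$ and strictly increasing in both arguments.

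A unit mass of buyers arrives, each wanting one home. Buyers are indexed by their rank $t$, which is uniform on $[0,1]$. Lifetime wealth $w(t)$ is continuous and strictly increasing on $[0,1]$, with $w(0)>0$. A buyer who pays $p$ for location quality $\ell$ gets utility $U(\ell,w(t)-p)$. Here $p$ is the user cost: the purchase price plus the tax bill, less the discounted resale price. I call it simply the price. The function $U:\mathbb R\times(0,\infty)\to\mathbb R$ is continuously differentiable with positive partial derivatives, and $U(\ell,c)\to-\infty$ as $c\downarrow0$. Quality is a normal good, in that the marginal willingness to pay
\[
\mu(\ell,c)=U_\ell(\ell,c)/U_c(\ell,c)
\]
is strictly increasing in $c$.

The level of prices is set by an outside option of quality $\ell_0(e)$, where $e=(e^1,\dots,e^N)$. Its price is fixed, and I measure wealth and all other prices net of that amount. I allow two cases. With \textit{subsidized housing}, as in \citet{vs2020}, $\ell_0(e)=\min_j\lambda^j(\und q^j,e^j)$.\footnote{Subsidized housing serves only to set the price level. Its tenants are not among the buyers and do not enter the welfare accounting.} With a \textit{fixed outside option}, $\ell_0$ is a constant no greater than any feasible location quality. Results hold in both cases unless stated otherwise.

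Let $x^j$ be the net proceeds of district $j$'s current owners. In the absence of transfers, this is the total price paid for its homes less its expenditure. The district's payoff is $K^j(e^j,x^j)$, where $K^j$ is any function strictly increasing in $x^j$.\footnote{One may allow $K^j(e^j,\cdot)=-\infty$ below some subsistence level, provided that equilibrium payoffs are finite. The proofs are unchanged.}

The first-period game between homeowner districts in \citet{vs2020} is a special case, once the utility of consumption $u$ is taken to be unbounded below at zero. There $\lambda^j=q+s(e^j)$ and $U=\ell+V(c)$, where the strictly concave function $V$ is the value of optimal saving. Resale prices do not depend on first-period actions. A district maximizes $\theta s(e^j)$ plus the total utility of its owners, and can set the tax bill of each home freely. It therefore equalizes its owners' consumption, and its payoff is, up to a constant,
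\[
K^j(e^j,x^j)=\theta s(e^j)+n_j\,u\big((a^j+x^j)/n_j\big),
\]
where $a^j$ does not depend on first-period actions.

\section{Housing market equilibrium}\label{sec:market}

Fix $e$. A market equilibrium consists of a price for each home and an assignment of buyers that fills all homes, with two properties. Almost every buyer weakly prefers their home to all other affordable homes and to the outside option. And the outside option is an optimal choice for the poorest buyer.

Let $G^j(\ell|e^j)=Q^j\{q:\lambda^j(q,e^j)\le\ell\}$, and let $G(\ell|e)=\sum_jG^j(\ell|e^j)$ be the distribution of location quality. Richer buyers will live in better locations, so the marginal buyer at quality $\ell$ has wealth $w(G(\ell|e))$. The slope of the price schedule must equal this buyer's willingness to pay. It is useful to study this condition for a general wealth profile. Given a bounded nondecreasing function $y$ on $[a,\infty)$, call a locally absolutely continuous function $P<y$ a \textit{price path} for $y$ if
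\begin{equation}\label{eq:ode}
P'(\ell)=\mu\big(\ell,\,y(\ell)-P(\ell)\big)\quad\text{for almost every }\ell\ge a.
\end{equation}
When $y$ is constant, a price path is an indifference curve of a buyer with wealth $y$.

\begin{lemma}\label{lem:ode}
\begin{enumerate}[i.]
\item For each $p<y(a)$ there is exactly one price path with $P(a)=p$. It is strictly increasing and locally Lipschitz, and $U(\ell,y(\ell)-P(\ell))\ge U(a,y(a)-p)$ for all $\ell\ge a$.
\item Let $P_1,P_2$ be price paths for $y_1,y_2$, and let $d\ge0$ and $b\ge a$. If $P_1(a)\le P_2(a)+d$ and $y_1\le y_2+d$ on $[a,b)$, then $P_1(b)\le P_2(b)+d$.
\item If in addition $d=0$, $b>a$ and $y_1(b-)<y_2(b-)$, then $P_1(b)<P_2(b)$.
\end{enumerate}
\end{lemma}

Part \textit{ii} is the reason that the bounds below do not depend on preferences. If the marginal buyer at every quality becomes poorer by at most $d$, then no price falls by more than $d$. The effects at different quality levels do not accumulate, because a buyer who has saved $d$ on the price is no poorer than before.

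Let $P(\cdot|e)$ be the price path for $y=w(G(\cdot|e))$ that starts from zero at $\ell_0(e)$. Let $P_t(\cdot|e)$ be the corresponding path for $y=w(\min\{G(\cdot|e),t\})$. Set both equal to zero below $\ell_0(e)$. Finally, let
\[
L(t)=\min\{\ell\ge\ell_0(e):G(\ell|e)\ge t\},\qquad U^*(t)=U\big(L(t),\,w(t)-P(L(t)|e)\big).
\]

\begin{lemma}\label{lem:market}
A market equilibrium exists. In every market equilibrium, almost every buyer $t$ obtains quality $L(t)$ and pays $P(L(t)|e)$. Moreover, for all $t$, $\ell$ and $p<w(t)$,
\begin{equation}\label{eq:bid}
U(\ell,w(t)-p)\ge U^*(t)\quad\Longrightarrow\quad p\le P_t(\ell|e)\le P(\ell|e).
\end{equation}
\end{lemma}

Note that (\ref{eq:bid}) applies to all qualities, including those that no district currently offers.

\subsection{Comparative statics}

Lower expenditure makes any given quality more expensive.

\begin{lemma}\label{lem:cut}
If $\tilde e\le e$ in every coordinate, then $P(\ell|\tilde e)\ge P(\ell|e)$ for all $\ell$. If also $\tilde e^j<e^j$ and $Q^j$ has no atoms, the inequality is strict at $\ell=\lambda^j(q,\tilde e^j)$ for $Q^j$-almost every $q$.
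\end{lemma}

Higher expenditure lowers the price of a given quality, and we need to know by how much. Let $\Gamma^j(z)$ be the mass of buyers of rank at most $z$ who live in district $j$ in the market equilibrium at $e$. Each $\Gamma^j$ is nondecreasing, and
\begin{equation}\label{eq:gamma}
\sum_j\Gamma^j(z)=z,\qquad \Gamma^j(1)=n_j,\qquad \Gamma^j(G(\ell|e))=G^j(\ell|e^j).
\end{equation}
Define
\[
\Omega^j(t)=\max_{0\le z\le t}\Big[w(z)-w\big(z-\Gamma^j(z)\big)\Big].
\]
This is the largest fall in the marginal buyer's wealth, at ranks up to $t$, that district $j$ could cause by moving all of its homes to the top of the market. Let $\beta^j=1$ if there is subsidized housing and $j$ is the only district attaining the minimum $\ell_0(e)$, and let $\beta^j=0$ otherwise. At most one district has $\beta^j=1$.

\begin{lemma}\label{lem:impact}
For every $\hat e^j\in E^j$ and all $t$ and $\ell$,
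\[
P_t(\ell|e)\le P(\ell|\hat e^j,e^{-j})+\Omega^j(t)+\beta^jw(0).
\]
\end{lemma}

\section{District actions}\label{sec:game}

Districts choose expenditures simultaneously, anticipating the housing market. The gross value of district $j$'s homes and its payoff are
\[
R^j(e)=\int P\big(\lambda^j(q,e^j)\,|\,e\big)\,dQ^j(q),\qquad \Pi^j(e)=K^j\big(e^j,R^j(e)-e^j\big).
\]
An \textit{equilibrium} is a pure-strategy Nash equilibrium of this game. I make no claim that one always exists. Section \ref{sec:ext} considers mixed strategies.

To avoid restricting the policy maker to particular instruments, I describe a policy by its outcome. A \textit{reform} specifies expenditures $\hat e^j\in E^j$, net proceeds $\hat x^j$ for each district's owners, and a joint distribution $\pi$ of a buyer's rank $t$, home $(q,j)$ and payment $p<w(t)$. Under $\pi$ ranks are uniform, homes are distributed as the housing stock, and payments are integrable. Buyers need not be choosing from a common price schedule. Caps, floors, fees, grants, price controls and income-based taxes all produce outcomes of this form, whatever districts do in response, so long as homes remain occupied.

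Writing $\int_j$ for the integral over buyers assigned to district $j$, the district's \textit{net contribution} is
\[
T^j=\int_j p\,d\pi-\hat e^j-\hat x^j .
\]
This is what its new residents pay, less what its schools and its former owners receive. The reform is \textit{self-financing} if $\sum_jT^j\ge0$. It has \textit{no losers} relative to $e$ if
\[
K^j(\hat e^j,\hat x^j)\ge\Pi^j(e)\ \text{ for all }j,\qquad U\big(\lambda^j(q,\hat e^j),w(t)-p\big)\ge U^*(t)\ \ \pi\text{-almost surely}.
\]
The \textit{surplus} $S(e)$ is the supremum of $\sum_jT^j$ over reforms with no losers. It is the most that could be collected for some other purpose without harming anyone.

Both main results start from the following observation. Suppose that $e^j$ is a best response to $e^{-j}$ and that the reform does not harm district $j$. The district could have chosen $\hat e^j$ on its own, so
\[
K^j(\hat e^j,\hat x^j)\ \ge\ \Pi^j(e)\ \ge\ K^j\big(\hat e^j,R^j(\hat e^j,e^{-j})-\hat e^j\big).
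\]
Hence $\hat x^j\ge R^j(\hat e^j,e^{-j})-\hat e^j$. Since the reform fills all of the district's homes,
\begin{equation}\label{eq:key}
T^j\le\int_j\Big[p-P\big(\lambda^j(q,\hat e^j)\,|\,\hat e^j,e^{-j}\big)\Big]d\pi .
\end{equation}
The inequality is strict if $\hat e^j$ is not itself a best response.

\subsection{Tax relief}

\begin{proposition}\label{prop:cut}
Let $e^j$ be a best response to $e^{-j}$. Consider any reform with $\hat e^j\le e^j$ that harms neither district $j$ nor the buyers assigned to it. Then $T^j\le0$. The inequality is strict if $\hat e^j<e^j$ and either $Q^j$ has no atoms or $\hat e^j$ is not a best response.
\end{proposition}

\begin{proof}
By (\ref{eq:bid}) and Lemma \ref{lem:cut}, almost every buyer assigned to $j$ pays
\[
p\le P\big(\lambda^j(q,\hat e^j)\,|\,e\big)\le P\big(\lambda^j(q,\hat e^j)\,|\,\hat e^j,e^{-j}\big).
\]
Substituting in (\ref{eq:key}) gives $T^j\le 0$. The two strict cases follow from the strict versions of Lemma \ref{lem:cut} and of (\ref{eq:key}), respectively.
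\end{proof}

The proposition assumes nothing about how the other districts behave, or about what the reform does to them. They might be governed by renters, or be raising their expenditure. With continuously distributed home qualities, as in \citet{vs2020}, a district that cuts spending must \textit{receive} money if it and its buyers are to be kept whole. A tax-on-tax sends money the other way.

The proposition also gives the incidence of caps that do have losers. Suppose a reform with $\hat e^j\le e^j$ benefits district $j$, so that an amount $g^j$ could be taken from its owners without leaving it worse off than at $e$. Suppose refunds totaling $\Lambda^j$ would restore the utility of the buyers assigned to it. After both adjustments Proposition \ref{prop:cut} applies, so
\[
g^j+T^j\le\Lambda^j .
\]
The district's gain and its payments to others are covered in full by its new residents.

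\begin{corollary}\label{cor:pay}
Let $e$ be an equilibrium.
\begin{enumerate}[i.]
\item In a self-financing reform with no losers, the districts that raise expenditure receive, as a group, no net money from the others.
\item Suppose each $e^j$ is the unique best response to $e^{-j}$. Then for every $\hat e\ne e$, the market outcome at $\hat e$ without transfers harms some district or a positive mass of buyers.
\end{enumerate}
\end{corollary}

Part \textit{i} says that the trade-off between school quality and local taxes cannot be avoided without making someone worse off. Part \textit{ii} is a constrained first welfare theorem, and it holds exactly even with two districts.

\subsection{The size of the inefficiency}

When transfers are allowed, an equilibrium need not be Pareto efficient. Let
\[
\omega(\delta)=\max\{w(z')-w(z):0\le z'-z\le\delta\}
\]
be the largest wealth gap between buyers whose ranks differ by at most $\delta$. Call the wealth distribution \textit{single-peaked}, with its peak at rank $t^*\in[0,1]$, if $w$ is concave on $[0,t^*]$ and convex on $[t^*,1]$. This says that the density of wealth weakly rises up to $w(t^*)$ and weakly falls thereafter. Uniform distributions qualify, as do truncated lognormal and Pareto distributions.

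\begin{proposition}\label{prop:bound}
Let $e$ be any equilibrium.
\begin{enumerate}[i.]
\item If the wealth distribution is single-peaked with its peak at rank $t^*$, then
\[
S(e)\le\int_{1-\eps}^1w\big(\max\{t,t^*\}\big)\,dt\le\eps\,w(1).
\]
In particular, if $t^*\le1-\eps$ then $S(e)\le\int_{1-\eps}^1w(t)\,dt$, the combined wealth of the richest $\eps$ of buyers.
\item For any wealth distribution, $S(e)\le\sum_jn_j\,\omega(n_j)+\eps\,w(0)$.
\end{enumerate}
With a fixed outside option, $\eps\,w(0)$ may be subtracted from each bound.
\end{proposition}

Since $w$ is uniformly continuous, part \textit{ii} implies that the surplus vanishes as $\eps\to0$, uniformly over preferences, technologies, housing stocks and equilibria. If the wealth density is at least $\und f>0$, the sum in part \textit{ii} is at most $H/\und f$. As an illustration of part \textit{i}, take $100$ districts of equal size and uniformly distributed wealth. No reform without losers then frees more than two percent of buyers' aggregate wealth.

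\subsection{Importance of the wealth distribution}

Fix $w$. Let $S_N^*$ be the supremum of $S(e)$ over all equilibria of all economies with this wealth distribution, subsidized housing, and $N$ districts of equal size.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}[i.]
\item For all $N\ge2$, $S_N^*\ge w(1-1/N)/N$. Hence for every single-peaked wealth distribution,
\[
w(1-1/N)\le N S_N^*\le w(1)\qquad\text{and}\qquad\lim_{N\to\infty}NS_N^*=w(1).
\]
\item For all even $N\ge4$, $S_N^*\ge\tfrac12\big[w(\tfrac12)-w(\tfrac12-\tfrac1N)\big]$.
\end{enumerate}
\end{proposition}

Both lower bounds use $U=\ell+\log c$ and districts that maximize net property value.\footnote{They also use two feasible spending levels per district, district-specific technologies, and identical homes within each district. I do not claim that the constant is sharp if one requires a common concave technology.} In the first, districts form a ladder. Each district below the top could move up one rung at almost no cost, but would gain almost nothing by doing so alone, since it would crowd the rung above. The top district spends nearly its whole price premium to stay there. It would be cheaper for all the others to move up together and for the top district to take the bottom rung.

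Part \textit{ii} shows that single-peakedness cannot be dropped from Proposition \ref{prop:bound}.\textit{i}. Suppose the population consists of a poor half and a rich half, and less than one district's worth of buyers lies between them. Then the surplus can be about half the wealth gap between the classes, however large $N$ is. A single district that enters the market for good schools causes their price to collapse. Small districts guarantee efficiency only if they are small relative to the middle class.

\subsection{Raising expenditure}

Proposition \ref{prop:cut} says that only a district that spends more can be a source of funds. Under smoothness conditions, every district with positive expenditure can be one. Call the economy \textit{smooth} at $e$ if the following hold.
\begin{itemize}
\item $U=\ell+V(c)$, where $V$ is twice continuously differentiable and $V''<0$.
\item $E^j=\mathbb R_+$ and $\lambda^j=q+s(e^j)$, where $s$ has a positive continuous derivative on $(0,\infty)$.
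\item Wealth has a bounded density. Each $Q^j$ is supported on an interval, on which it has a density bounded away from zero.
\item Each $K^j$ is nondecreasing in $e^j$, and is continuously differentiable with $K^j_x>0$ near $(e^j,R^j(e)-e^j)$ whenever $e^j>0$.
\end{itemize}

\begin{proposition}\label{prop:raise}
Let $e$ be an equilibrium at which the economy is smooth, let $e^j>0$, and let $k\ne j$. There is a self-financing reform that makes every district and almost every buyer strictly better off, in which $j$ and $k$ spend more, all other districts spend the same, and $k$ receives more than the cost of its additional spending.
\end{proposition}

Taking $k$ to be the poorest district, this delivers better schools and tax relief at the bottom with no outside revenue and no losers. The mechanism is the reverse of a cap. District $j$ holds back because better schools would lower the price of the quality it already supplies. Its buyers would pay more for an improvement than its owners need in compensation. The reform collects this difference through charges on those buyers, so it requires an instrument beyond mandates on expenditure. Proposition \ref{prop:bound} limits the amount it can raise.

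\subsection{Future periods}

A lasting policy affects many generations of buyers, and current owners receive its future effects through sale prices. Suppose the economy repeats at dates $0,1,\dots$, with a new generation of buyers each time. Suppose $K^j=v^j(e^j)+x^j$, and that a district evaluates a policy by the sum of these payoffs, discounted at the market interest rate. When $v^j=0$ and there are no bubbles, this sum is the current value of its homes, up to a constant. Assume that all discounted sums converge absolutely.

\begin{corollary}\label{cor:dynamic}
Suppose that, absent reform, districts play an equilibrium of the one-period game at every date. Consider a sequence of reforms that harms no buyer at any date and lowers no district's discounted payoff. A district whose expenditure never exceeds its unreformed level makes a nonpositive contribution in present value. The discounted average of $\sum_jT^j$ satisfies the bounds in Proposition \ref{prop:bound}.
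\end{corollary}

\subsection{Extensions}\label{sec:ext}

The bound on the surplus extends, at a slower rate, to mixed strategies. I evaluate these ex post, letting the reformer observe the realized profile. The proof uses the idea of \citet{kalai2004} that players in a large game have little regret after seeing the actions of the others.

\begin{proposition}\label{prop:mixed}
Suppose each $E^j$ is finite, districts maximize the expectation of $K^j=v^j(e^j)+x^j$, the outside option is fixed, and wealth has a density of at least $\und f>0$ on its support. Then a mixed-strategy Nash equilibrium exists, and every such equilibrium satisfies
\[
\E\,S(e)\le\big(H+8\sqrt H\big)/\und f .
\]
\end{proposition}

The proofs of Lemma \ref{lem:impact} and Proposition \ref{prop:bound} do not use the order on $E^j$. They therefore also apply when a district chooses among bundles of public goods, each with its own cost and its own effect on the location quality of each home.

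Several features are not covered. These are peer effects, spillovers between districts, differences in tastes, elastic housing supply, and a direct preference of governments for rich residents, which the appendix of \citet{vs2020} allows. An efficiency argument for caps needs some such departure from the present model.

\section{Conclusion}\label{sec:conclusion}

When buyers differ only in wealth and districts act for their homeowners, strategic competition does not produce excess school spending that could be recovered without harm. Caps benefit districts by making good locations scarce, and the cost falls on those who move in. A policy maker may regard this as an acceptable way to tax wealthy buyers, particularly if buyers have no vote. It should then be compared with other taxes on the same people.

Some inefficiency remains, and any reform that recovers it must raise expenditure somewhere. With a single-peaked wealth distribution its size is at most the largest district's share times the highest wealth level, and this is asymptotically the exact worst case. Where districts are small, a substantial transfer to poor schools must therefore come at someone's expense.

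\appendix

\section{Omitted proofs}

\noindent\textbf{Lemma \ref{lem:ode}}
\begin{proof}
\textit{Part ii.} Wherever $P_1-P_2>d$ on $[a,b)$, we have $y_1-P_1<y_2-P_2$, and so $(P_1-P_2)'\le0$ at almost every such point. An absolutely continuous function that starts weakly below $d$ and has this property never exceeds $d$.

\textit{Part iii.} By part \textit{ii}, $P_2-P_1\ge0$ on $[a,b]$. Suppose $P_1(b)=P_2(b)$. Then $y_1-P_1<y_2-P_2$ on a left neighborhood of $b$, so $P_2-P_1$ is strictly increasing there. It is then negative just below $b$, a contradiction.

\textit{Part i.} Uniqueness follows from part \textit{ii}. For $\ell\ge a$ define $\gamma(\ell)>0$ by $U(\ell,\gamma(\ell))=U(a,y(a)-p)$. This is possible because $U(\ell,0+)=-\infty$. By the implicit function theorem $\gamma'=-\mu(\ell,\gamma)$. Let $\bar c=\sup y-p$, and consider
\[
P'=\mu\Big(\ell,\ \min\big\{\bar c,\max\{\gamma(\ell),y(\ell)-P\}\big\}\Big),\qquad P(a)=p.
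\]
The right side is positive, measurable in $\ell$, continuous in $P$, and bounded for $\ell$ in a compact set. By Carath\'eodory's theorem there is a solution on $[a,\infty)$, and it is strictly increasing and locally Lipschitz. Clearly $y-P\le\bar c$. It remains to show that $h=y-P-\gamma$ is nonnegative, since then $P$ solves (\ref{eq:ode}) and the utility inequality holds.

We have $h(a)=0$. Suppose $h(b)<0$, and let $a'=\sup\{\ell\le b:h(\ell)\ge0\}$. Since $h$ can only jump upward, $h(a')\ge0$, so $a'<b$. On $(a',b]$ we have $h<0$, so $P'=\mu(\ell,\gamma)=-\gamma'$ almost everywhere. Thus $h(b)=h(a')+y(b)-y(a')\ge0$, a contradiction.
\end{proof}

\vst
\noindent\textbf{Lemma \ref{lem:market}}
\begin{proof}
I suppress $e$. By Lemma \ref{lem:ode}.\textit{ii}, $P_t\le P$, with equality up to $L(t)$. Since $P_t<w(t)$, the function $\phi(\ell)=U(\ell,w(t)-P_t(\ell))$ is well defined and locally Lipschitz. It is increasing below $\ell_0$. Above $\ell_0$, almost everywhere,
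\[
\phi'=U_c\cdot\Big[\mu\big(\ell,w(t)-P_t\big)-\mu\big(\ell,w(\min\{G,t\})-P_t\big)\Big].
\]
This is nonnegative, and is zero above $L(t)$. So $\phi\le\phi(L(t))=U^*(t)$, which gives (\ref{eq:bid}).

\textit{Existence.} Price each home according to $P$. Since $P\ge P_t$ and $\phi\le U^*(t)$, the quality $L(t)$ is optimal for $t$, also in comparison with the outside option $(\ell_0,0)$. As $L$ is the quantile function of $G$, these choices can be met by an assignment that fills all homes. The outside option is optimal for rank $0$ because $L(0)=\ell_0$.

\textit{Uniqueness.} Take any market equilibrium. Suppose $t<t'$ and that $t$ optimally chooses a strictly higher quality than $t'$ does. The home of $t'$ must be cheaper, so both can afford it. Draw both buyers' indifference curves through that home. By Lemma \ref{lem:ode}.\textit{iii}, the curve of $t'$ is strictly higher at higher qualities. So $t'$ strictly prefers the home of $t$, a contradiction. The assignment is therefore monotone, and almost every $t$ optimally chooses quality $L(t)$, at some price $p(t)$. Set $p(0)=0$, corresponding to the outside option.

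Fix such a $t$ and $d>0$. Choose such ranks $0=t_0<\dots<t_m=t$ with $w(t_{i+1})-w(t_i)\le d$. Draw the indifference curves of $t_i$ and $t_{i+1}$ through $(L(t_i),p(t_i))$. Neither buyer envies the other, so $p(t_{i+1})$ lies between the values of these curves at $L(t_{i+1})$. On $[L(t_i),L(t_{i+1}))$ the wealth $w(G)$ is within $d$ of both $w(t_i)$ and $w(t_{i+1})$. By Lemma \ref{lem:ode}.\textit{ii}, the inequality $|p(t_i)-P(L(t_i))|\le d$ passes from $i$ to $i+1$. It holds at $i=0$, and $d$ was arbitrary, so $p(t)=P(L(t))$.
\end{proof}

\vst
\noindent\textbf{Lemma \ref{lem:cut}}
\begin{proof}
We have $\ell_0(\tilde e)\le\ell_0(e)$ and $G(\cdot|\tilde e)\ge G(\cdot|e)$. For $\ell\le\ell_0(e)$, $P(\ell|e)=0\le P(\ell|\tilde e)$. For larger $\ell$, apply Lemma \ref{lem:ode}.\textit{ii} with $a=\ell_0(e)$ and $d=0$.

Now let $\tilde e^j<e^j$ and let $Q^j$ be atomless. For all but countably many $q$ in the support of $Q^j$, and hence for almost every $q$, each interval $(q-\eta,q)$ has positive measure. Fix such a $q$ and let $b=\lambda^j(q,\tilde e^j)$. All $q'$ slightly below $q$ satisfy $\lambda^j(q',\tilde e^j)<b<\lambda^j(q',e^j)$. Hence $G(b-|\tilde e)>G(b-|e)$, and in particular $b>\ell_0(\tilde e)$. If $b\le\ell_0(e)$, then $P(b|e)=0<P(b|\tilde e)$. Otherwise apply Lemma \ref{lem:ode}.\textit{iii}.
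\end{proof}

\vst
\noindent\textbf{Lemma \ref{lem:impact}}
\begin{proof}
Let $\tilde e=(\hat e^j,e^{-j})$. For $\ell\ge\ell_0(e)$ put $z=\min\{G(\ell|e),t\}$. By (\ref{eq:gamma}),
\[
G(\ell|\tilde e)\ge\sum_{k\ne j}G^k(\ell|e^k)=\sum_{k\ne j}\Gamma^k(G(\ell|e))\ge\sum_{k\ne j}\Gamma^k(z)=z-\Gamma^j(z).
\]
Since $z\le t$, it follows that
\begin{equation}\label{eq:wealthgap}
w\big(\min\{G(\ell|e),t\}\big)\le w\big(G(\ell|\tilde e)\big)+\Omega^j(t).
\end{equation}
The claim is trivial for $\ell\le\ell_0(e)$, where $P_t=0$. If $\ell_0(\tilde e)\le\ell_0(e)$, it follows for larger $\ell$ from (\ref{eq:wealthgap}) and Lemma \ref{lem:ode}.\textit{ii}, with $a=\ell_0(e)$ and $d=\Omega^j(t)$.

If $\ell_0(\tilde e)>\ell_0(e)$, then $\beta^j=1$. On $[\ell_0(e),\ell_0(\tilde e))$ we have $G(\ell|\tilde e)=0$. A price path lies below its wealth profile, so (\ref{eq:wealthgap}) gives $P_t(\ell|e)\le w(0)+\Omega^j(t)$ on this interval, and by continuity at its right endpoint. For larger $\ell$, apply Lemma \ref{lem:ode}.\textit{ii} with $a=\ell_0(\tilde e)$ and $d=w(0)+\Omega^j(t)$.
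\end{proof}

\vst
\noindent\textbf{Corollary \ref{cor:pay}}
\begin{proof}
For part \textit{i}, the contributions sum to at least zero, and those of districts that do not raise expenditure are nonpositive.

For part \textit{ii}, the market outcome at $\hat e$ is a reform with $T^j=0$ for all $j$. Suppose it has no losers. The strict part of Proposition \ref{prop:cut} implies $\hat e\ge e$. Choose $j$ with $\hat e^j>e^j$. Since $(\hat e^j,e^{-j})\le\hat e$, Lemma \ref{lem:cut} gives $R^j(\hat e)\le R^j(\hat e^j,e^{-j})$. Therefore $\Pi^j(\hat e)\le\Pi^j(\hat e^j,e^{-j})<\Pi^j(e)$, a contradiction.
\end{proof}

\vst
\noindent\textbf{Proposition \ref{prop:bound}}
\begin{proof}
Take a reform with no losers. Combining (\ref{eq:key}), (\ref{eq:bid}) and Lemma \ref{lem:impact},
\begin{equation}\label{eq:sum}
\sum_jT^j\le\sum_j\int_j\Omega^j(t)\,d\pi+w(0)\sum_j\beta^jn_j .
\end{equation}
The last term is at most $\eps w(0)$, and is zero with a fixed outside option. Part \textit{ii} follows because $\Omega^j\le\omega(n_j)$.

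For part \textit{i}, note that $w$ is absolutely continuous. Write $w'=g_1+g_2$ almost everywhere, where $g_1$ equals $w'$ below $t^*$ and zero above, and $g_2$ equals zero below $t^*$ and $w'$ above. Both are nonnegative, $g_1$ is nonincreasing, and $g_2$ is nondecreasing. For $z\le t$,
\[
w(z)-w\big(z-\Gamma^j(z)\big)=\int_{z-\Gamma^j(z)}^zg_1(r)\,dr+\int_{z-\Gamma^j(z)}^zg_2(r)\,dr .
\]
By (\ref{eq:gamma}), $\Gamma^j$ has a density with values in $[0,1]$. Among such densities with mass $\Gamma^j(z)$ on $[0,z]$, the integral of the nonincreasing function $g_1$ is smallest when the mass lies as far right as possible. So the first integral is at most $\int_0^1g_1\,d\Gamma^j$. The second is over an interval of length at most $\eps$, and does not fall when that interval is shifted right to end at $t$. Thus
\[
\Omega^j(t)\le\int_0^1g_1\,d\Gamma^j+\int_{\max\{t-\eps,0\}}^tg_2(r)\,dr .
\]
The first term depends only on $j$ and the second only on $t$, so their integrals do not depend on how the reform assigns buyers to districts. Using $\sum_j\Gamma^j(z)=z$, the first term contributes
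\[
\sum_jn_j\int_0^1g_1\,d\Gamma^j\le\eps\int_0^1g_1(r)\,dr=\eps\,[w(t^*)-w(0)].
\]
Since $t$ is uniform under $\pi$, Fubini's theorem shows that the second contributes
\[
\int_0^1g_2(r)\min\{\eps,1-r\}\,dr=\int_{1-\eps}^1\int_0^tg_2(r)\,dr\,dt=\int_{1-\eps}^1\big[w(\max\{t,t^*\})-w(t^*)\big]dt .
\]
Adding these two amounts to the last term of (\ref{eq:sum}) gives the result.
\end{proof}

\vst
\noindent\textbf{Proposition \ref{prop:sharp}}
\begin{proof}
Let $U=\ell+\log c$, so that $\mu=c$. Let $K^j=x^j$ and $\lambda^j=q+s^j(e^j)$, and let every home have $q=0$. Fix $M>0$ and write $\rho=\exp(-M)$. If $G$ equals a constant $z$ on $[\ell,\ell+M)$, where $\ell\ge\ell_0$, then (\ref{eq:ode}) gives
\begin{equation}\label{eq:step}
P(\ell+M)=\rho P(\ell)+(1-\rho)\,w(z).
\end{equation}

\textit{The construction.} Each district has a current school quality and one alternative. The list of alternatives is a permutation of the list of current qualities. Let $p_j$ be the current price of district $j$'s homes, and let $p_j'$ be their price if $j$ alone switches. These prices depend only on the qualities. For small $\eta>0$, choose the current and alternative expenditures $e^j$ and $\hat e^j$ so that the lower of the two is zero and
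\[
\hat e^j-e^j=(p_j'-p_j+\eta)/N .
\]
In both examples below, $p_j'\ge p_j$ when the alternative quality is higher and $p_j'<p_j$ when it is lower. So $s^j$ is strictly increasing on $E^j=\{e^j,\hat e^j\}$ for small $\eta$. Switching alone lowers a district's payoff by $\eta/N$, so $e$ is an equilibrium.

Now let all districts switch. The distribution of location quality is unchanged, so every buyer can keep the same quality and payment. Give all owners their previous net proceeds. This reform has no losers, and its total contribution is the saving in expenditure:
\begin{equation}\label{eq:saving}
\sum_jT^j=\frac1N\sum_j(p_j-p_j')-\eta .
\end{equation}

\textit{Part i.} Label the districts $0,\dots,N-1$. District $j$ has current quality $jM$. Its alternative is $(j+1)M$ if $j<N-1$, and $0$ if $j=N-1$. By (\ref{eq:step}), $p_0=0$, and for $j\ge1$
\[
p_j=\rho p_{j-1}+(1-\rho)\,w(j/N)<w(j/N).
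\]
If district $0$ or district $N-1$ switches alone, its homes have the lowest quality in the market. Hence $p_0'=p_{N-1}'=0$. If any other district $j$ switches alone, the price schedule is unchanged up to $jM$, and $G=j/N$ on $[jM,(j+1)M)$. Hence $p_j'=\rho p_j+(1-\rho)w(j/N)>p_j$.

As $M\to\infty$, $p_j\to w(j/N)$ for all $j\ge1$, and $p_j-p_j'\to0$ for all $j<N-1$. So (\ref{eq:saving}) tends to $w(1-1/N)/N$ as $M\to\infty$ and $\eta\to0$. The upper bound on $S_N^*$ is Proposition \ref{prop:bound}.\textit{i}.

\textit{Part ii.} Half of the districts have current quality $0$ and alternative $M$, and the other half have the reverse. For the second group $p_j=(1-\rho)w(1/2)$ and $p_j'=0$. For the first group $p_j=0$ and $p_j'=(1-\rho)w(1/2-1/N)$, since $N\ge4$ ensures that some district remains at quality $0$. Substitute in (\ref{eq:saving}) and take the same limits.
\end{proof}

\vst
\noindent\textbf{Proposition \ref{prop:raise}}
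\begin{proof}
Here $\mu(c)=1/V'(c)$, which has a positive continuous derivative. Let $[\und q,\bar q]$ be the support of $Q^j$, and let $\sigma=s(e^j)$. For $\eta$ near zero, let $e_\eta$ be the expenditure that gives school quality $\sigma+\eta$. Define $X(\eta)$ by $K^j(e_\eta,X(\eta)-e_\eta)=\Pi^j(e)$. Then $X(0)=R^j(e)$, and $\kappa=X'(0)$ exists by the implicit function theorem. Since $G$ is continuous, the buyer at quality $\ell$ consumes $c(\ell)=w(G(\ell|e))-P(\ell|e)$. Let
\[
B=\int\mu\big(c(q+\sigma)\big)\,dQ^j=\int P'(q+\sigma|e)\,dQ^j .
\]

\textit{Claim: $B>\kappa$.} For small $\eta>0$ let $\tilde e=(e_{-\eta},e^{-j})$ and $D=P(\cdot|\tilde e)-P(\cdot|e)$. By Lemma \ref{lem:cut}, $D\ge0$. On $I=[\und q+\sigma,\bar q+\sigma-\eta]$ both schedules satisfy (\ref{eq:ode}). The density assumptions give $w(G(\ell|\tilde e))-w(G(\ell|e))\ge\alpha_0\eta$ on $I$, for a constant $\alpha_0>0$. By Lemma \ref{lem:ode}.\textit{i}, both consumption levels on $I$ lie in a compact subinterval of $(0,\infty)$ that does not depend on $\eta$. Let $0<\alpha_1\le\mu'\le\alpha_2$ on that interval. By the mean value theorem, $D'\ge\alpha_0\alpha_1\eta-\alpha_2D$ almost everywhere on $I$. Therefore
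\[
D(\ell)\ge\frac{\alpha_0\alpha_1\eta}{\alpha_2}\Big(1-\exp\big(-\alpha_2(\ell-\und q-\sigma)\big)\Big)\quad\text{on }I .
\]
It follows that $\int D(q+\sigma-\eta)\,dQ^j\ge\alpha\eta$ for some $\alpha>0$ and all small $\eta$. Since $P(\cdot|e)$ is locally Lipschitz and $Q^j$ has a density, dominated convergence gives
\[
R^j(\tilde e)\ge\int P(q+\sigma-\eta|e)\,dQ^j+\alpha\eta=R^j(e)-B\eta+\alpha\eta+o(\eta).
\]
As $e^j$ is a best response, $R^j(\tilde e)\le X(-\eta)=R^j(e)-\kappa\eta+o(\eta)$. Hence $B\ge\kappa+\alpha$.

\textit{The reform.} Leave all buyers in their homes, and raise district $j$'s school quality by $\eta$. Charge each of its buyers the additional amount $c-V^{-1}(V(c)-\eta)$, where $c$ is that buyer's equilibrium consumption. This leaves their utility unchanged, and equals $\mu(c)\eta+o(\eta)$ uniformly. Give the owners $X(\eta)-e_\eta$. No one is worse off, and $T^j=(B-\kappa)\eta+o(\eta)$, which is positive for small $\eta$. Add one third of this sum to district $k$'s expenditure, divide one third among the owners of all districts, and refund one third equally to all buyers. The resulting reform has the stated properties.
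\end{proof}

\vst
\noindent\textbf{Corollary \ref{cor:dynamic}}
\begin{proof}
At a given date, let $g^j$ be the change in district $j$'s payoff for that date. Subtracting $g^j$ from $\hat x^j$ gives a one-period reform with no losers, whose contributions are $T^j+g^j$. Apply Propositions \ref{prop:cut} and \ref{prop:bound} to this reform and take discounted sums over dates. The claims follow because the discounted sum of each $g^j$ is nonnegative.
\end{proof}

\vst
\noindent\textbf{Proposition \ref{prop:mixed}}
\begin{proof}
The game is finite, so a mixed equilibrium exists by Nash's theorem. For any profile $e$, let $r^j(e)=\max_{a\in E^j}\Pi^j(a,e^{-j})-\Pi^j(e)$ be district $j$'s regret. The derivation of (\ref{eq:key}) remains valid if $r^j(e)$ is added to its right side. Here $\beta^j=0$ and $\Omega^j\le n_j/\und f$, so as in (\ref{eq:sum}),
\[
S(e)\le H/\und f+\sum_jr^j(e).
\]

Let $e$ and $\tilde e$ be independent draws from the equilibrium, and let
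\[
\Delta^j=\sup_\ell\Big|\sum_{k\ne j}\big[G^k(\ell|e^k)-G^k(\ell|\tilde e^k)\big]\Big| .
\]
By Lemma \ref{lem:ode}.\textit{ii}, $|\Pi^j(a,e^{-j})-\Pi^j(a,\tilde e^{-j})|\le n_j\Delta^j/\und f$ for every $a\in E^j$. Almost surely, $e^j$ is a best response to the distribution of $\tilde e^{-j}$. Hence $r^j(e)\le2n_j\,\E[\Delta^j\,|\,e]/\und f$. It remains to show that $\E\Delta^j\le4\sqrt H$.

Let $Y_k$ and $\tilde Y_k$ be the location qualities of independently drawn homes in district $k$ under $e^k$ and $\tilde e^k$. These variables are all independent, and $Y_k$ and $\tilde Y_k$ have the same law. Let $\xi_k$ be independent uniform random signs. Jensen's inequality and symmetry give
\[
\E\Delta^j\le\E\sup_\ell\Big|\sum_{k\ne j}n_k\big(\mathbf 1\{Y_k\le\ell\}-\mathbf 1\{\tilde Y_k\le\ell\}\big)\Big|\le2\,\E\sup_\ell\Big|\sum_{k\ne j}\xi_kn_k\mathbf 1\{Y_k\le\ell\}\Big| .
\]
Condition on the $Y_k$ and put them in increasing order. The last supremum is then at most the largest absolute partial sum of the $\xi_kn_k$. By Doob's $L^2$ inequality its expectation is at most $2\sqrt H$.
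\end{proof}

\begin{thebibliography}{99}

\bibitem[Bewley(1981)]{bewley1981}
Bewley, T. F. (1981). A critique of Tiebout's theory of local public expenditures. \textit{Econometrica} 49, 713--740.

\bibitem[Brueckner(1983)]{brueckner1983}
Brueckner, J. K. (1983). Property value maximization and public sector efficiency. \textit{Journal of Urban Economics} 14, 1--15.

\bibitem[Calabrese et~al.(2012)]{calabrese2012}
Calabrese, S., D. Epple, and R. Romano (2012). Inefficiencies from metropolitan political and fiscal decentralization: Failures of Tiebout competition. \textit{Review of Economic Studies} 79, 1081--1111.

\bibitem[Cole et~al.(2001)]{cole2001}
Cole, H. L., G. J. Mailath, and A. Postlewaite (2001). Efficient non-contractible investments in finite economies. \textit{Advances in Theoretical Economics} 1.

\bibitem[Conley et~al.(2013)]{conley2013}
Conley, J. P., R. Driskill, and P. Wang (2013). Capitalization, decentralization, and intergenerational spillovers in a Tiebout economy with a durable public good. Working paper, Vanderbilt University.

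\bibitem[Courant and Rubinfeld(1981)]{courant1981}
Courant, P. N. and D. L. Rubinfeld (1981). On the welfare effects of tax limitation. \textit{Journal of Public Economics} 16, 289--316.

\bibitem[Felli and Roberts(2002)]{felli2002}
Felli, L. and K. Roberts (2002). Does competition solve the hold-up problem? CEPR Discussion Paper 3535.

\bibitem[Felli and Roberts(2016)]{felli2016}
Felli, L. and K. Roberts (2016). Does competition solve the hold-up problem? \textit{Economica} 83, 172--200.

\bibitem[Fern\'andez and Rogerson(1996)]{fernandez1996}
Fern\'andez, R. and R. Rogerson (1996). Income distribution, communities, and the quality of public education. \textit{Quarterly Journal of Economics} 111, 135--164.

\bibitem[Hart(1979)]{hart1979}
Hart, O. D. (1979). Monopolistic competition in a large economy with differentiated commodities. \textit{Review of Economic Studies} 46, 1--30.

\bibitem[Jehiel and Lamy(2018)]{jehiel2018}
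Jehiel, P. and L. Lamy (2018). A mechanism design approach to the Tiebout hypothesis. \textit{Journal of Political Economy} 126, 735--760.

\bibitem[Johnson and Myatt(2006)]{johnson2006}
Johnson, J. P. and D. P. Myatt (2006). Multiproduct Cournot oligopoly. \textit{RAND Journal of Economics} 37, 583--601.

\bibitem[Kalai(2004)]{kalai2004}
Kalai, E. (2004). Large robust games. \textit{Econometrica} 72, 1631--1665.

\bibitem[Kanemoto(1988)]{kanemoto1988}
Kanemoto, Y. (1988). Hedonic prices and the benefits of public projects. \textit{Econometrica} 56, 981--989.

\bibitem[Luenberger(1992)]{luenberger1992}
Luenberger, D. G. (1992). Benefit functions and duality. \textit{Journal of Mathematical Economics} 21, 461--481.

\bibitem[M\"a\"att\"anen and Tervi\"o(2014)]{maattanen2014}
M\"a\"att\"anen, N. and M. Tervi\"o (2014). Income distribution and housing prices: An assignment model approach. \textit{Journal of Economic Theory} 151, 381--410.

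\bibitem[Scotchmer(1986)]{scotchmer1986}
Scotchmer, S. (1986). Local public goods in an equilibrium: How pecuniary externalities matter. \textit{Regional Science and Urban Economics} 16, 463--481.

\bibitem[Sonstelie and Portney(1978)]{sonstelie1978}
Sonstelie, J. C. and P. R. Portney (1978). Profit maximizing communities and the theory of local public expenditure. \textit{Journal of Urban Economics} 5, 263--277.

\bibitem[Stiglitz(1982)]{stiglitz1982}
Stiglitz, J. E. (1982). The theory of local public goods twenty-five years after Tiebout: A perspective. NBER Working Paper 954.

\bibitem[Tiebout(1956)]{tiebout1956}
Tiebout, C. M. (1956). A pure theory of local expenditures. \textit{Journal of Political Economy} 64, 416--424.

\bibitem[Valenzuela-Stookey(2020)]{vs2020}
Valenzuela-Stookey, Q. (2020). Redistribution through tax relief. arXiv:2011.03878.

\bibitem[Wooders(1999)]{wooders1999}
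Wooders, M. H. (1999). Multijurisdictional economies, the Tiebout Hypothesis, and sorting. \textit{Proceedings of the National Academy of Sciences} 96, 10585--10587.

\end{thebibliography}

\end{document}
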